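# Multi-Access Coded Caching and Multi-User Private Information Retrieval with Sliding-Window Cache Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-access cache-aided multi-user Private Information Retrieval (MuPIR) on a family of networks that joins the two topologies treated by Vaidya and Rajan. There are $C$ cache nodes on a ring, and one user for every set of $L\ge2$ nodes lying within $w$ consecutive nodes. The case $w=L$ is cyclic wraparound access, and $w=C$ is combinatorial access. The caches are filled by the Maddah-Ali–Niesen subset placement with integer parameter $t$.

For $t\ge\min\{w-L+1,\,C-w\}$ we give a linear delivery scheme whose number of transmissions is the number of $(t+L)$-sets of nodes containing at least $L-1$ of $w-1$ fixed nodes. Without privacy, and with at least as many files as users, the scheme is exactly optimal for this placement. Its private version is optimal for this placement as the number of files tends to infinity. Both statements extend to all uncoded placements if the rate is measured for the worst arrangement of the filled caches on the ring. For smaller $t$ we show that the formula fails, but only by a factor $1+O(1/C)$ when $w$ is fixed.

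## I. Introduction

In Private Information Retrieval (PIR) [1], a user downloads a file from several servers while keeping its index secret from each of them. The least possible download was determined in [2]. Coded caching [3] saves communication in a different way, by using cached content to make one broadcast useful to many users. The two techniques were combined in [4] for users with dedicated caches.

Vaidya and Rajan [5] extended this combination to users who each read $L$ out of $C$ shared cache nodes. They considered two networks under one placement. In the combinatorial network [6], every set of $L$ nodes serves a user. In the cyclic wraparound network [7], only sets of $L$ consecutive nodes do. They serve the second network by discarding the transmissions of the first that help nobody.

These networks are the two ends of a natural family. Suppose that a user is within range of $w$ consecutive nodes and connects to any $L$ of them. How many transmissions are needed, as a function of $w$? We answer this question except at the smallest cache sizes. The answer can be far below what discarding gives. It is obtained by modifying the transmissions so that they become linearly dependent.

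*Notations:* We write $[m:n]=\{m,\dots,n\}$, which is empty if $m>n$, and $[n]=[1:n]$. The family of $k$-subsets of $V$ is $\binom Vk$. For a family of sets $\mathcal H$, the members disjoint from $T$ form the family $\mathcal H-T$. An *arc* is a set of consecutive nodes of a ring.

### A. Private Information Retrieval [2]

We use the following result of Sun and Jafar. Let $S$ servers each store $N$ files of $S^N$ symbols over a finite field. For every $\theta\in[N]$ there are random queries $Q_1^\theta,\dots,Q_S^\theta$, independent of the files, with three properties:

- The distribution of each $Q_s^\theta$ does not depend on $\theta$.
- Server $s$ returns an answer $A_s(Q_s^\theta,W_{[N]})$ of $(S^N-1)/(S-1)$ symbols.
- The user recovers $W_\theta$ from the queries and answers.

The total download, in units of one file, is
$$\gamma=1+\frac1S+\dots+\frac1{S^{N-1}}.$$

### B. Multi-Access Coded Caching [5], [6]

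Let each of the $C$ nodes hold $M$ files, and let $t=CM/N$ be an integer. The *subset placement* splits each file $W_n$ into equal subfiles $W_{n,T}$, $T\in\binom{[C]}t$, and stores $W_{n,T}$ at the nodes in $T$.

The scheme of [6] serves the combinatorial network with one XOR for each $(t+L)$-set of nodes. Brunero and Elia [8] proved that this is optimal under uncoded placement when there are at least as many files as users. In [5] the subfiles are replaced by PIR answers, which multiplies the rate by $\gamma$. When users are absent, [5] keeps only the $(t+L)$-sets that contain a user. For cyclic wraparound access, its number of transmissions is
$$\min\Big\{\binom C{t+1},\ \mathrm{cyc}(C,t+L,L)\Big\},\tag{1}$$
where $\mathrm{cyc}(C,t+L,L)$ counts the $(t+L)$-sets containing an arc of $L$ nodes.

Two later works are closest to ours. Yang et al. [9] study the subset placement on arbitrary topologies. They find XORs by graph colouring and compare the result numerically with the index coding converse. Wan, Wei, Cheng and Caire [10] determine the optimal delivery for cyclic wraparound access under the cyclically $L$-separated placement, using determinants to align interference. Our code is also determinantal, but it concerns a different placement and a larger family of networks. The non-private cases $w=C$ and $(w,t)=(L,1)$ of our result are contained in [6], [8] and in [10], respectively.

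### C. Our Contributions

- Section II defines the sliding-window networks, together with a class of *stacked* networks that includes windows on a line.
- Section III states the results.
  - Theorem 1 gives an achievable rate for stacked networks, and for the ring when $t\ge\min\{w-L+1,C-w\}$.
  - Theorem 2 gives a converse under uncoded placement. For the subset placement it matches Theorem 1, exactly without privacy and as $N\to\infty$ with privacy.
  - Theorem 3 shows that the condition on $t$ is sharp, and bounds the loss below it.
- Section IV describes the scheme. Section V proves the algebraic property that it needs, and Section VI proves the converse.

The algebraic tools are borrowed from Kalai's work on hyperconnectivity and algebraic shifting [13], [14]. Our contributions are their use as a delivery code and Lemma 4, which handles the wraparound.

## II. System Model

There are $S\ge2$ non-colluding servers, each storing the same $N$ independent, uniformly distributed files of unit size. There are $C$ cache nodes of size $M$, and $t=CM/N\in[0:C]$ is an integer. We identify a user with the set $U$ of nodes that it reads. A network is then a family $\mathcal H\subseteq\binom{[C]}L$, with $K=|\mathcal H|$ users.

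Fix $2\le L\le w\le C$. We consider two kinds of network.

- The **ring network** $\mathcal R(C,w,L)$ has the nodes $1,\dots,C$ in cyclic order. Its users are all $L$-sets contained in an arc of $w$ nodes.
- A **stacked network** is specified by sets $\mathcal N_m\subseteq[m-1]$ of size $\min\{m,w\}-1$, for $m\in[C]$. Its users are the sets $\{m\}\cup A$ with $A\in\binom{\mathcal N_m}{L-1}$.

For $w=L=2$ the stacked networks are the trees. If $\mathcal N_m$ consists of the nodes just before $m$, we get the **line network**, whose users satisfy $\max U-\min U\le w-1$. The ring network contains the line network.

*Placement Phase:* The nodes are filled before the demands are known. A placement is *uncoded* if every node stores a subset of the library bits. The servers know the placement and the network.

*Private Delivery Phase:* User $U$ demands $W_{d_U}$. As in [5], the users cooperate in forming the queries $Q_1,\dots,Q_S$. The queries depend on the demand vector $\mathbf d$ and on shared randomness independent of the files, and all users know them. Server $s$ broadcasts $A_s$, a function of $Q_s$ and the files.

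Privacy requires that the distribution of each $Q_s$ be the same for all $\mathbf d$. Correctness requires that every user recover its file without error from the broadcasts and its nodes. The rate is $R=\sum_sH(A_s)$.

We write $R^*(t)$ for the optimal private rate under the subset placement. We write $R^*_{nPIR}(t)$ for the optimal worst-case rate under the same placement when privacy is not required.

## III. Main Results

Let $B(t)$ be the number of $(t+L)$-subsets of $[C]$ with at least $L-1$ elements in $[w-1]$:
$$B(t)=\sum_{i\ge L-1}\binom{w-1}{i}\binom{C-w+1}{t+L-i},\qquad \rho(t)=\frac{B(t)}{\binom Ct}.$$
Classifying these subsets by their $L$-th smallest element $m$ gives
$$B(t)=\sum_{m=1}^Cb_m\binom{C-m}t,\qquad b_m=\binom{\min\{m,w\}-1}{L-1}.\tag{2}$$
Finally, put $t_0=\min\{w-L+1,\ C-w\}$.

**Theorem 1.** *Consider a stacked network with any $t$, or the ring network with $t\ge t_0$. Under the subset placement, for every $N$, all demands can be served at rate $\rho(t)$ without privacy, and privately at rate*
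$$R(t)=\rho(t)\Big(1+\frac1S+\dots+\frac1{S^{N-1}}\Big).$$

**Proof.** See Sections IV and V. ∎

For the converse we also allow other placements. An *arrangement* is an assignment of the filled caches to the positions $1,\dots,C$ of the network.

**Theorem 2.** *Consider a ring or stacked network with $N\ge K$.*

*(a) Under the subset placement,*
$$R^*_{nPIR}(t)\ge\rho(t),\qquad R^*(t)\ge\frac{S}{S-1+K/N}\,\rho(t).$$

*(b) For every uncoded placement there is an arrangement for which the same two bounds hold.*

*(c) If $1\le t<C/w$, the two bounds hold for every uncoded placement and every arrangement, with $\rho(t)$ replaced by $\frac12(1-wt/C)^2\rho(t)$.*

**Proof.** See Section VI. ∎

Thus, under the hypotheses of Theorem 1,
$$R^*_{nPIR}(t)=\rho(t)\ \text{ for }N\ge K,\qquad\lim_{N\to\infty}R^*(t)=\frac S{S-1}\,\rho(t),$$
where the network and $t$ are fixed in the limit. By part (b), the subset placement is a best uncoded placement, in the same two senses, if it must work for every arrangement.

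The ring has more users than the line, yet for $t\ge t_0$ it costs nothing more. The next theorem shows that this happens only for $t\ge t_0$.

**Theorem 3.** *For the ring network with $t<t_0$ and $N\ge K$,*
$$\rho(t)+\frac1{\binom Ct}\le R^*_{nPIR}(t)\le(1+\delta)\rho(t),\qquad\delta=\frac{(w-1)\binom{C-L}t}{\binom{C-w+1}{t+1}}.$$
*The private rate $(1+\delta)\rho(t)\gamma$ is achievable. For fixed $w$, we have $\delta=O(1/C)$.*

**Proof.** See Section VI. ∎

We do not determine the exact rate of the ring for $1\le t<t_0$, or the exact private rate for finite $N$.

### A. Comparison with the scheme of [5]

For cyclic wraparound access, Theorem 1 covers every $t\ge1$ and replaces (1) by
$$B(t)=\binom{C-L+1}{t+1}.$$
This is strictly smaller than (1) whenever $t<C-L$. It is clearly below $\binom C{t+1}$. By (2), it also counts the $(t+L)$-sets whose $L$ smallest elements are consecutive. The number $\mathrm{cyc}(C,t+L,L)$ counts all these sets and, in addition, the set $[L-1]\cup[C-t:C]$.

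Table I gives some values. For $w>L$, the entry for [5] is the number of transmissions left by its discarding rule.

*Table I. Numbers of transmissions for $C=8$ and $t=2$.*

| $L$ | $w$ | $K$ | Scheme of [5] | $B(t)$ |
|---|---|---|---|---|
| 2 | 2 | 8 | 56 | 35 |
| 2 | 3 | 16 | 70 | 55 |
| 3 | 3 | 8 | 48 | 20 |
| 3 | 4 | 24 | 56 | 40 |
| 4 | 4 | 8 | 24 | 10 |

Now fix $L$ and $w$, and let $C\to\infty$ with $t/C\to\mu\in(0,1)$. Almost every $(t+L)$-set contains an arc of $L$ nodes, so discarding saves a vanishing fraction of the $\binom C{t+L}$ transmissions. In contrast,
$$\frac{B(t)}{\binom C{t+L}}\longrightarrow\Pr\big[\mathrm{Bin}(w-1,\mu)\ge L-1\big].$$
For $w=L$, the ratio of (1) to $B(t)$ tends to $\max\{\mu,1-\mu\}^{-(L-1)}$. At $\mu=1/2$ this is $2^{L-1}$.

### B. Comparison with the placement of [10]

If the arrangement is known in advance, the subset placement need not be the best one. For $w=L$ and $2\le t\le C/L$, the $L$-separated placement has the lower rate $(C-tL)(C-tL+t)/(C(t+1))$ [10]. Theorem 2(c) limits such gains for small caches.

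For $w>L$ the comparison can reverse by an unbounded factor. Take $t=C/L$, with $C$ large and $N\ge K$. The $L$-separated placement then has $L$ subfiles, one of which is stored exactly at the multiples of $L$. The $C/L$ users $\{jL-1\}\cup[jL+1:jL+L-1]$, taken modulo $C$, all miss this subfile. Distinct demands therefore force a rate of at least $C/L^2$. On the other hand, $\rho(t)\le\binom C{t+L}/\binom Ct\le(L-1)^L$.

## IV. Achievable Scheme in Theorem 1

We begin with a small case that shows where the dependence among transmissions comes from.

### A. Example

Let $C=4$, $L=w=2$ and $t=1$. The users are $12,23,34,41$. Let $a_{U,i}$ be the symbol that user $U$ needs from the subfiles with index $i$. Every user reading node $i$ can compute it. Put
$$P_1=a_{23,1}+a_{41,2},\qquad P_2=a_{34,2}+a_{12,3},$$
$$P_3=a_{41,3}+a_{23,4},\qquad P_4=a_{12,4}+a_{34,1}.$$
Assign to the four triples of nodes the symbols
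$$X_{123}=P_1+P_2,\quad X_{234}=P_2+P_3,\quad X_{134}=P_3+P_4,\quad X_{124}=P_4+P_1.$$

User $12$ knows every term of $X_{123}$ except $a_{12,3}$, and every term of $X_{124}$ except $a_{12,4}$. The other users are symmetric. In characteristic 2 the four symbols sum to zero, so only three are sent. With $S=2$ and $N=3$, the private rate is $\frac34\cdot\frac74=\frac{21}{16}$, compared with $\frac74$ in [5]. The non-private rate $\frac34$ for this case is known [10].

The four symbols are the coefficients of
$$(x_1+x_2+x_3+x_4)(P_1x_1x_2+P_2x_2x_3+P_3x_3x_4+P_4x_4x_1)$$
under the rule $x_i^2=0$. The fixed linear factor causes the dependence. The general scheme uses $w-1$ fixed linear forms, and each of its terms contains $L-1$ of them.

### B. General Description

Let $\mathbb F$ be the algebraic closure of $\mathbb F_2$. For a finite set $V$ of nodes, we work in the algebra
$$\mathbb F[x_c:c\in V]\big/(x_c^2:c\in V).$$
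The monomials $x_J=\prod_{c\in J}x_c$ form a basis, and $\xi[J]$ denotes the coefficient of $x_J$ in $\xi$. Every linear form has square zero, so this is the exterior algebra in characteristic 2.

For linear forms $f=(f_1,\dots,f_k)$, define
$$\Xi_L(f)=\mathrm{span}\Big\{x_c\prod_{i\in I}f_i\ :\ c\in V,\ I\in\binom{[k]}{L-1}\Big\}.$$

**Definition.** The forms $f$ *separate* a family $\mathcal G\subseteq\binom VL$ if the map $\xi\mapsto(\xi[U])_{U\in\mathcal G}$ sends $\Xi_L(f)$ onto $\mathbb F^{\mathcal G}$. The family is *$k$-independent* if some $k$ linear forms separate it.

For $L=2$ this is independence in Kalai's hyperconnectivity matroid [13], taken in characteristic 2. We use two elementary facts.

**(F1)** Subfamilies of a $k$-independent family are $k$-independent. The empty family and all families of singletons are $k$-independent for every $k\ge0$. Nodes that lie in no member of $\mathcal G$ are irrelevant, since their variables can be set to zero.

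**(F2)** Finitely many $k$-independent families are separated by one common $f$. Indeed, the matrix of the above map has entries that are polynomials over $\mathbb F_2$, of degree at most $L-1$, in the coefficients of $f$. Independence means that some minor of order $|\mathcal G|$ is a nonzero polynomial. The product of one such minor per family is nonzero. It is therefore nonzero at some point of any subfield whose size exceeds its degree.

If $t\ge C-w$, every $(t+L)$-set has at least $L-1$ elements in $[w-1]$. Then $B(t)=\binom C{t+L}$, and the schemes of [5], [6] already achieve Theorem 1. In all its other cases, Lemmas 1 and 4 of Section V show that
$$\mathcal H-T\ \text{ is }(w-1)\text{-independent for every }T\in\tbinom{[C]}t.\tag{3}$$

Let $q>(L-1)K\binom Ct$ be a power of 2. By (F2), some $f=(f_1,\dots,f_{w-1})$ over $\mathbb F_q$ separates all the families in (3). For each $T$ and each $U\in\mathcal H-T$, we can thus fix $\xi_{U,T}\in\Xi_L(f)$, with coefficients in $\mathbb F_q$, such that
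$$\xi_{U,T}[U]=1,\qquad\xi_{U,T}[U']=0\quad\text{for all other }U'\in\mathcal H-T.\tag{4}$$
These choices are public and do not depend on the demands.

**Placement Phase:** Use the subset placement, with subfiles of $S^N$ symbols of $\mathbb F_q$.

**Delivery Phase:** Independently for each user $U$, generate Sun–Jafar queries $(Q_{s,U})_{s\in[S]}$ for the index $d_U$. Server $s$ receives $Q_s=(Q_{s,U})_{U\in\mathcal H}$ and computes the vectors
$$a_{U,T}=A_s(Q_{s,U},W_{[N],T}),\qquad U\in\mathcal H-T.$$
Symbol by symbol, it then forms
$$X=\sum_{T\in\binom{[C]}t}\ \sum_{U\in\mathcal H-T}a_{U,T}\,\xi_{U,T}\,x_T .$$

Fix a basis $y_1,\dots,y_C$ of the linear forms over $\mathbb F_q$ such that every $f_i$ lies in the span of $y_1,\dots,y_{w-1}$. Since $y_i^2=0$, the element $X$ is a linear combination of the products $\prod_{i\in J}y_i$ with
$$|J|=t+L,\qquad|J\cap[w-1]|\ge L-1.$$
The server broadcasts these $B(t)$ coordinates.

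*Decoding:* Every user reconstructs $X$. User $U$ already has the subfiles whose index meets $U$. If $T\cap U=\emptyset$, then (4) gives
$$X[U\cup T]=a_{U,T}+\sum_{\substack{T'\in\binom{U\cup T}t\\T'\ne T}}\ \sum_{U'\in\mathcal H-T'}\xi_{U',T'}\big[(U\cup T)\setminus T'\big]\,a_{U',T'}.$$
Each $T'$ in this sum meets $U$. The user therefore holds $W_{[N],T'}$ and can compute $a_{U',T'}$ from the queries. It obtains $a_{U,T}$ from each of the $S$ servers, and Sun–Jafar decoding yields $W_{d_U,T}$.

*Rate:* Each server sends $B(t)$ vectors, each as long as one Sun–Jafar answer on subfiles. The rate is $\rho(t)\gamma$. Without privacy, one server applies the same code to $a_{U,T}=W_{d_U,T}$, and the rate is $\rho(t)$.

*Subpacketization:* Each file has $\binom CtS^N$ symbols, as in [5], now taken from $\mathbb F_q$.

*Proof of Privacy:* The components $Q_{s,U}$ are independent, and none of their distributions depends on the demands. Hence the distribution of $Q_s$ does not depend on $\mathbf d$.

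## V. Independence of Sliding-Window Networks

It remains to prove (3). Stacked networks have a triangular structure, which gives a direct proof. On a ring, users can span the nodes of $T$, so removing $T$ need not open the ring into a line. That case is handled by induction on $w$.

### A. Stacked networks

**Lemma 1.** *Every stacked network is $(w-1)$-independent.*

**Proof.** Take the coefficient vectors of $f_1,\dots,f_{w-1}$ to be the rows of a Vandermonde matrix with $C$ distinct evaluation points. A form in their span can then have prescribed coefficients on any $w-1$ nodes.

Consider a user $U=\{m\}\cup A$ with $A\subseteq\mathcal N_m$. For each $a\in A$, choose $g_a$ in the span of the $f_i$ whose coefficients on $\mathcal N_m$ agree with those of $x_a$. The element $x_m\prod_{a\in A}g_a$ lies in $\Xi_L(f)$. Its coefficient is 1 on $U$, and 0 on every other user with maximum at most $m$. Ordering the users by their maxima gives a triangular matrix with unit diagonal. ∎

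### B. Coning and shifting

The next two lemmas are versions of standard facts about algebraic and combinatorial shifting [14]–[16]. We include their proofs. Write
$$\mathcal G/z=\{U\setminus\{z\}:z\in U\in\mathcal G\}.$$

**Lemma 2.** *Let $L\ge2$ and $k\ge1$. If $\mathcal G/z$ and $\mathcal G-\{z\}$ are both $(k-1)$-independent, then $\mathcal G$ is $k$-independent.*

**Proof.** By (F1) and (F2), some forms $f'=(f_1,\dots,f_{k-1})$ on $V\setminus\{z\}$ separate both families. Put $f_k=x_z$. Then $\Xi_L(f)$ contains $x_z\Xi_{L-1}(f')$ and $\Xi_L(f')$, where the spaces for $f'$ are formed on $V\setminus\{z\}$.

The first space gives arbitrary coefficients on the members containing $z$, and zero on the others. The second gives arbitrary coefficients on the members avoiding $z$, and zero on the others. ∎

Let $j\ne z$ be nodes. For a set $U$ containing $j$ but not $z$, put $U^*=(U\setminus\{j\})\cup\{z\}$. The *shift* $\sigma_{j\to z}\mathcal G$ replaces each such $U\in\mathcal G$ by $U^*$, unless $U^*$ already belongs to $\mathcal G$ [15].

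**Lemma 3.** *If $\sigma_{j\to z}\mathcal G$ is $k$-independent, then so is $\mathcal G$.*

**Proof.** Let $f$ separate $\sigma_{j\to z}\mathcal G$, and let $\ell_U$ be the functional $\xi\mapsto\xi[U]$ on $\Xi_L(f)$. The functionals $\ell_U$, $U\in\sigma_{j\to z}\mathcal G$, are linearly independent.

For $\lambda\neq0$, let $\tau$ be the automorphism that substitutes $x_z+\lambda x_j$ for $x_z$. It maps $\Xi_L(f)$ onto $\Xi_L(\tau f)$. The functional $\xi\mapsto(\tau\xi)[U]$ equals $\ell_U+\lambda\ell_{U^*}$ if $U$ contains $j$ but not $z$. Otherwise it equals $\ell_U$.

List these functionals for $U\in\mathcal G$, and modify each two-term functional as follows.

- If $U^*\in\mathcal G$, then $\ell_{U^*}$ is itself in the list. Subtract $\lambda\ell_{U^*}$ to obtain $\ell_U$.
- If $U^*\notin\mathcal G$, divide by $\lambda$ to obtain $\ell_{U^*}+\varepsilon\ell_U$, where $\varepsilon=1/\lambda$.

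These operations preserve rank. At $\varepsilon=0$ the new list is the independent list belonging to $\sigma_{j\to z}\mathcal G$. It is therefore independent for all but finitely many $\varepsilon$. Since $\mathbb F$ is infinite, $\tau f$ separates $\mathcal G$ for some $\lambda$. ∎

### C. The ring network

**Lemma 4.** *Let $L\ge1$ and $1\le w\le C$. If $T$ is a set of at least $w-L+1$ nodes, then $\mathcal R(C,w,L)-T$ is $(w-1)$-independent.*

**Proof.** We use induction on $w$, for all $C$, $L$ and $T$ at once. Put $\mathcal G_0=\mathcal R(C,w,L)-T$. If $L=1$ or $\mathcal G_0$ is empty, the claim follows from (F1). This covers $w=1$.

We may therefore assume that $2\le L\le w$ and $\mathcal G_0\ne\emptyset$. Then $C\ge|T|+L\ge w+1$, and $T$ is neither empty nor the whole ring.

*Step 1: Choosing two nodes.* There are nodes $p\in T$ and $z\notin T$ with $z-p\equiv w-1$ or $w\pmod C$. Otherwise $T$ would be invariant under the rotations by $w-1$ and by $w$. It would then be invariant under the rotation by 1, which is impossible.

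Relabel the nodes cyclically as $0,\dots,C-1$, with $z=0$. Then
$$p\in\{C-w,\ C-w+1\}.\tag{5}$$

*Step 2: Two smaller rings.* Delete node 0 and close the gap. Let $\mathcal A$ be the family of $(L-1)$-sets that avoid $T$ and lie in an arc of $w-1$ nodes of this ring.

Next delete node $p$ as well. Let $\mathcal B$ be the family of $L$-sets that avoid $T\setminus\{p\}$ and lie in an arc of $w-1$ nodes of this second ring.

Both rings have at least $w-1$ nodes, and
$$|T|\ge(w-1)-(L-1)+1,\qquad|T\setminus\{p\}|\ge(w-1)-L+1.$$
By induction, $\mathcal A$ and $\mathcal B$ are both $(w-2)$-independent.

*Step 3: The members that do not fit.* If $0\in U\in\mathcal G_0$, then $U\setminus\{0\}\in\mathcal A$. Call a member $U\in\mathcal G_0$ *long at $j$* if
$$1\le j\le p-w,\qquad\min U=j,\qquad\max U=j+w-1.$$
We claim that every $U\in\mathcal G_0$ that avoids 0 and is not long belongs to $\mathcal B$.

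Take an arc $I\supseteq U$ of $w$ nodes. If $I$ contains $0$ or $p$, the deletions shorten it, so $U\in\mathcal B$. Otherwise $I\subseteq[1:p-1]$, because by (5) the interval $[p+1:C-1]$ has fewer than $w$ nodes. Since $U$ is not long, it misses an endpoint of $I$. Again $U\in\mathcal B$.

*Step 4: Shifting the long members.* Let $r=\max\{p-w,0\}$, and define
$$\mathcal G_j=\sigma_{j\to0}\,\mathcal G_{j-1},\qquad j=1,\dots,r.$$
We show by induction on $j$ that $\mathcal G_j$ has the following properties.

1. Every member avoiding 0 belongs to $\mathcal G_0$ and is not long at any $i\le j$.
2. Every member $U$ containing 0 satisfies $U\setminus\{0\}\in\mathcal A$ and $U\cap[j+w:p-1]=\emptyset$.

For $j=0$, only the last condition needs proof. An arc of $w$ nodes through 0 misses $[w:C-w]$, and $p-1\le C-w$ by (5).

Now let $1\le j\le r$. Suppose that $U\in\mathcal G_{j-1}$ is long at $j$. Then $U^*$ contains both $0$ and $j+w-1\le p-1$. Property 2 for $j-1$ shows that $U^*\notin\mathcal G_{j-1}$, so $U$ is moved. All newly created members contain 0. This proves property 1.

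For property 2, members that already contained 0 need no further check. Let $U$ be any member moved at step $j$. It belongs to $\mathcal G_0$, so it lies in an arc $I$ of $w$ nodes through $j$. Every node of $I$ is either at most $j+w-1$ or at least $C+j-w+1$. The latter number exceeds $p$ by (5). Hence $I$, and with it $U^*$, misses $[j+w:p]$.

It remains to show that $U\setminus\{j\}\in\mathcal A$. If $0\in I$, deleting 0 shortens $I$, and we are done. Otherwise $I=[i:i+w-1]$ with $1\le i\le j$. If $i=j$, then $U\setminus\{j\}$ lies in the arc $[j+1:j+w-1]$. If $i<j$, then $U$ is not long at $i$, so it misses an endpoint of $I$. In each case $U\setminus\{j\}\in\mathcal A$.

*Step 5: Conclusion.* The family $\mathcal G_r$ has no long members. Steps 3 and 4 give
$$\mathcal G_r/0\subseteq\mathcal A,\qquad\mathcal G_r-\{0\}\subseteq\mathcal B.$$
By (F1) and Lemma 2, $\mathcal G_r$ is $(w-1)$-independent. Applying Lemma 3 to the $r$ shifts in reverse order shows that $\mathcal G_0$ is too. ∎

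This completes the proof of Theorem 1.

## VI. Proofs of Theorems 2 and 3

### A. A bound for any network

The non-private part of the next lemma is the usual acyclic bound [11], [12], applied to multi-access networks in [8], [9]. The private part combines it with conditioning on one server's answer, in the spirit of [2].

**Lemma 5.** *Consider any network with $K\le N$ users and any uncoded placement. Let $\phi(m)$ be the fraction of library bits stored in none of the nodes $1,\dots,m$, and let*
$$\beta=\sum_{U\in\mathcal H}\phi(\max U).$$
*Every non-private scheme has worst-case rate at least $\beta$. Every private scheme has rate at least $S\beta/(S-1+K/N)$.*

**Proof.** For $m\in[C]$, let $G_m$ consist of the library bits whose lowest-numbered node is $m$. Let $G_{m}$ for $m=C+1$ consist of the uncached bits. Write $G_{m,D}$ for the part of $G_m$ belonging to the files in $D\subseteq[N]$.

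Let $k_m$ be the number of users with $\max U<m$. Fix a demand vector with distinct entries, and let $D_m$ be the set of files demanded by these users. Their nodes store only bits of $G_{<m}$. Hence $G_{m,D_m}$ is determined by $G_{<m}$, the answers $A=A_{[S]}$, and $Q$, which denotes the queries together with the users' randomness.

Put $R_s=H(A_s)$. The chain rule gives
$$\begin{aligned}
R-R_s&\ge H(A\mid A_s,Q)\\
&\ge\sum_mI(A;G_m\mid G_{<m},A_s,Q)\\
&\ge\sum_mH(G_{m,D_m}\mid G_{<m},A_s,Q)\\
&=\sum_m\big(H(G_{m,D_m})-g_m(D_m)\big),
\end{aligned}\tag{6}$$
where $g_m(D)=I(G_{m,D};A_s\mid G_{<m},Q_s)$. The last step uses that the library bits are independent of each other and of $Q$, and that $A_s$ is a function of $Q_s$ and the library. By privacy, neither $R_s$ nor the function $g_m$ depends on the demand vector.

Average (6) over all demand vectors with distinct entries. Each $D_m$ is then a uniform $k_m$-subset of $[N]$, so
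$$\mathbb E\sum_mH(G_{m,D_m})=\sum_m\frac{k_m}NH(G_m)=\beta.\tag{7}$$

Adding a file $n\notin D$ to $D$ increases $g_m$ by
$$H(G_{m,\{n\}})-H(G_{m,\{n\}}\mid G_{m,D},G_{<m},A_s,Q_s),$$
which is nondecreasing in $D$. Along a uniformly random ordering of the files, the expected increments of $g_m$ are therefore nondecreasing. It follows that $\mathbb E\,g_m(D_m)\le\frac{k_m}Ng_m([N])$. Also,
$$\sum_mg_m([N])=I(W_{[N]};A_s\mid Q_s)\le R_s.$$
Since $k_m\le K$, we obtain $R-R_s\ge\beta-\frac KNR_s$. Summing over $s$ gives $(S-1+K/N)R\ge S\beta$.

Without privacy, the same chain without conditioning on $A_s$ gives $H(A)\ge\sum_mH(G_{m,D_m})$. The bound then follows from (7). ∎

### B. Proof of Theorem 2

A stacked network has exactly $b_m$ users with maximum $m$. The ring network contains the line network, so it has at least that many. In both cases,
$$\beta\ge\sum_{m=1}^Cb_m\phi(m).\tag{8}$$
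By Lemma 5, it suffices to bound this sum.

(a) For the subset placement, $\phi(m)=\binom{C-m}t/\binom Ct$. By (2), the sum in (8) equals $\rho(t)$.

(b) Choose the arrangement uniformly at random. A bit stored in exactly $i$ caches avoids the positions $1,\dots,m$ with probability
$$\frac{\binom{C-m}i}{\binom Ci}=\frac{\binom{C-i}m}{\binom Cm}.$$
This is nonincreasing and convex in $i\in[0:C]$. The average of $i$ over the library bits is at most $t$. Jensen's inequality gives $\mathbb E\,\phi(m)\ge\binom{C-m}t/\binom Ct$. Hence some arrangement has $\beta\ge\rho(t)$.

(c) Put $\mu=t/C$ and $b=\binom{w-1}{L-1}$. Each node stores at most a fraction $\mu$ of the library, so $\phi(m)\ge\max\{1-\mu m,0\}$. Since $w<1/\mu\le C$, inequality (8) gives
$$\beta\ge b\int_w^{1/\mu}(1-\mu x)\,dx=\frac{b(1-\mu w)^2}{2\mu}.$$
By (2), $\rho(t)\le b\binom C{t+1}/\binom Ct\le b/\mu$. Thus $\beta\ge\frac12(1-\mu w)^2\rho(t)$. ∎

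### C. Proof of Theorem 3

Here $t\le w-L$ and $t\le C-w-1$. The set $U=[L-1]\cup\{C-t\}$ lies in the arc $[C-t:C]\cup[L-1]$, which has $t+L\le w$ nodes. It is therefore a user of the ring. It is not a user of the line, because $\max U-\min U=C-t-1\ge w$.

This user adds $\phi(C-t)=1/\binom Ct$ to the sum in (8). Lemma 5 gives the lower bound.

For the upper bounds, serve the line users by Theorem 1. Send each remaining user its $\binom{C-L}t$ missing subfiles separately, with independent Sun–Jafar queries in the private case.

Every ring user lies in an arc of $w$ nodes that starts at one of its own nodes. If it is not a line user, this starting node lies in $[C-w+2:C]$. So at most $(w-1)\binom{w-1}{L-1}$ users remain. Since
$$B(t)\ge\binom{w-1}{L-1}\binom{C-w+1}{t+1},$$
they need at most $\delta B(t)$ further transmissions. Finally, $t\le w-L$ is bounded when $w$ is fixed, which gives $\delta=O(1/C)$. ∎

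## References

[1] B. Chor, O. Goldreich, E. Kushilevitz and M. Sudan, "Private information retrieval," *Proc. IEEE FOCS*, 1995.

[2] H. Sun and S. A. Jafar, "The capacity of private information retrieval," *IEEE Trans. Inf. Theory*, vol. 63, no. 7, 2017.

[3] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, 2014.

[4] X. Zhang, K. Wan, H. Sun, M. Ji and G. Caire, "On the fundamental limits of cache-aided multiuser private information retrieval," arXiv:2010.06492.

[5] K. Vaidya and B. S. Rajan, "Multi-access cache-aided multi-user private information retrieval," arXiv:2201.11481.

[6] P. N. Muralidhar, D. Katyal and B. S. Rajan, "Maddah-Ali-Niesen scheme for multi-access coded caching," arXiv:2101.08723.

[7] J. Hachem, N. Karamchandani and S. N. Diggavi, "Coded caching for multi-level popularity and access," *IEEE Trans. Inf. Theory*, vol. 63, no. 5, 2017.

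[8] F. Brunero and P. Elia, "Fundamental limits of combinatorial multi-access caching," arXiv:2110.07426.

[9] T. Yang, K. Wan, M. Cheng, X. Yi, R. C. Qiu and G. Caire, "A low-complexity framework for multi-access coded caching systems with arbitrary user-cache access topology," arXiv:2601.10175.

[10] K. Wan, H. Wei, M. Cheng and G. Caire, "The exact optimal delivery scheme for the cyclically $L$-separated placement in multi-access coded caching," arXiv:2611.21006.

[11] K. Wan, D. Tuninetti and P. Piantanida, "An index coding approach to caching with uncoded cache placement," *IEEE Trans. Inf. Theory*, vol. 66, no. 3, 2020.

[12] Q. Yu, M. A. Maddah-Ali and A. S. Avestimehr, "The exact rate-memory tradeoff for caching with uncoded prefetching," *IEEE Trans. Inf. Theory*, vol. 64, no. 2, 2018.

[13] G. Kalai, "Hyperconnectivity of graphs," *Graphs and Combinatorics*, vol. 1, 1985.

[14] G. Kalai, "Algebraic shifting," in *Computational Commutative Algebra and Combinatorics*, Adv. Stud. Pure Math., vol. 33, 2002.

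[15] P. Erdős, C. Ko and R. Rado, "Intersection theorems for systems of finite sets," *Quart. J. Math.*, vol. 12, 1961.

[16] S. Murai and T. Hibi, "Algebraic shifting and graded Betti numbers," *Trans. Amer. Math. Soc.*, vol. 361, 2009.
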